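# Domain Adaptation in Regression without the Approximation Term

Claude

*Autonomous unpublished manuscript*

## Abstract

The pointwise loss guarantee of Cortes and Mohri for kernel-based regularization has two terms: the discrepancy between the source and target samples, and the error of the hypothesis set in approximating the labeling functions. The second term persists even when the two domains coincide. We show that it can be removed. For Gaussian, polynomial and Sobolev kernels, and for every $L_q$ loss with $q$ not an even integer, we prove a guarantee in which the labels need only be close to a smooth function, possibly outside the reproducing kernel Hilbert space. Under covariate shift with a $C^k$ labeling function, the bound is a power of the discrepancy alone. For the Gaussian kernel, we determine the optimal power for all such $q$, all dimensions $d$ and all $k\ge3$. For the absolute loss it is $k/(2(k+d-1))$. For even $q$, which includes kernel ridge regression, we prove that the optimal rate is logarithmic and determine it up to constant factors.

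*Key words:* learning theory, domain adaptation, discrepancy, kernel methods.

## 1 Introduction

In domain adaptation, a learner has labeled data from a source domain and unlabeled data from a target domain, and is evaluated on the target. A natural benchmark is the hypothesis $h'$ that its algorithm would return if the target sample were labeled. One would like to certify, from unlabeled data, that the hypothesis $h$ trained on the source is close to $h'$.

Following Ben-David et al. [3], Mansour, Mohri and Rostamizadeh [13] introduced the *discrepancy* for this purpose. The main theorem of Cortes and Mohri [7, Theorem 2] states that kernel-based regularization with parameter $\lambda$ satisfies, at every point $(x,y)$,

$$|L(h'(x),y)-L(h(x),y)|\le \mu r\sqrt{\frac{\operatorname{disc}(\widehat P,\widehat Q)+\mu\,\eta_H(f_P,f_Q)}{\lambda}}.\tag{1}$$

Here $\mu$ and $r$ are constants of the loss and the kernel, and $\eta_H$ measures how well one hypothesis in $H$ can fit both labeling functions. The discrepancy requires no labels and can be reduced by reweighting the source sample. The term $\eta_H$ is generally positive even for identical samples with identical labels. Thus, for a misspecified model, (1) does not show that a small discrepancy suffices for adaptation.

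Refinements of (1) retain a label term. For the squared loss, [7, Theorem 3] replaces $\eta_H$ by a finer quantity that still depends on the target labels. The generalized discrepancy bound of Cortes, Mohri and Muñoz Medina [8] contains the distance from the target labeling function to a subset of $H$. The labeled discrepancy of [15] requires target labels, and the bounds on it in [1] add a label term to the unlabeled discrepancy. Stability results that allow misspecification are known for the weak topology [10], total variation [6] and the Wasserstein distance [9], but they do not state a rate in terms of the discrepancy.

We prove a guarantee in which the class $H$ in the definition of $\eta_H$ is replaced by a ball of $C^k$ functions. The algorithm and the discrepancy are unchanged. When the two domains share a $C^k$ labeling function on $[-1,1]^d$, the label term vanishes. For the Gaussian kernel, the $L_q$ loss and $k\ge3$, the worst-case value of the left-hand side of (1) is then

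$$\operatorname{disc}^{\gamma+o(1)},\qquad \gamma=\min\Big\{\frac{2k}{2q+d+1},\ \frac{k\max(q/2,\,q-1)}{qk+d-1}\Big\},\tag{2}$$

unless $q$ is an even integer, in which case it is logarithmic. We prove both the upper and the lower bounds.

The special role of even exponents goes back to the equimeasurability theorem of Plotkin [17] and Rudin [18]. For linear functions, related quantitative results appear in the study of projection bodies [4] and of shallow networks [2, 14]. Our Lemma 1 adapts the Radon transform argument of Mao, Siegel and Xu [14]. Applied directly to the absolute loss, such results give an exponent of order $1/d$ however smooth the labeling function $f$ is, since $|h-f|$ has a kink. Our analysis follows this kink with polynomial patches, and obtains an exponent tending to $1/2$ as $k$ grows.

Section 2 gives the definitions. Section 3 presents the upper bounds, their optimality, and the case of even exponents. The longer proofs are in the appendix.

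## 2 Preliminaries

### 2.1 Learning scenario

The input space is $\mathcal X=[-1,1]^d$ and the output space is $\mathcal Y=[-M,M]$. The source and target labeling functions are $f_Q,f_P\colon\mathcal X\to\mathcal Y$, and the empirical distributions are $\widehat Q$ and $\widehat P$. Our upper bounds allow $\widehat Q$ to be any reweighting of the source sample. They therefore cover the discrepancy minimization algorithm of [13, 7].

Let $K$ be a positive definite kernel with $K(x,x)\le r^2$ and reproducing kernel Hilbert space $\mathbb H$. The loss is $L(y,y')=\ell(y-y')$, with $\ell\ge0$ convex. We write $\mathcal L_Q(g,f)=\mathbb E_{x\sim Q}[L(g(x),f(x))]$. For $\lambda>0$, define

$$h=\operatorname*{argmin}_{g\in\mathbb H}\ \mathcal L_{\widehat Q}(g,f_Q)+\lambda\|g\|_K^2,\qquad h'=\operatorname*{argmin}_{g\in\mathbb H}\ \mathcal L_{\widehat P}(g,f_P)+\lambda\|g\|_K^2 .$$

The hypothesis set is a ball $H=\{g:\|g\|_K\le\Lambda\}$ containing $h$ and $h'$. We take $M\ge\Lambda r$ and let $\mu$ be the Lipschitz constant of $\ell$ on $[-2M,2M]$. The reproducing property gives

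$$|L(h'(x),y)-L(h(x),y)|\le\mu r\|h'-h\|_K.\tag{3}$$

**Definition 1** A loss is *homogeneous of order* $q\ge1$ if $\ell(st)=s^q\ell(t)$ for all $s>0$. It is *singular* if, in addition, $\ell$ is not a polynomial.

The $L_q$ loss $|t|^q$ is singular exactly when $q$ is not an even integer. The pinball loss and the asymmetric squared loss are singular, of orders one and two.

We denote by $\|f\|_{C^k}$ the largest supremum norm of a partial derivative of $f$ of order at most $k$. For a polynomial $p$, we denote by $\|p\|$ the largest absolute value of its coefficients.

**Definition 2** The kernel $K$ is *$k$-regular* if $\mathbb H$ embeds continuously in $C^k(\mathcal X)$ and there is a function $w>0$ such that $wp\in\mathbb H$ for every polynomial $p$ of degree less than $k$.

The kernels $(1+x\cdot x')^m$ with $m\ge k-1$, and Sobolev kernels of order greater than $k+d/2$, are $k$-regular with $w=1$. The Gaussian kernel $\exp(-\beta\|x-x'\|^2)$ is $k$-regular for every $k$. Indeed it is smooth, and by [20] its space has the orthonormal basis

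$$\sqrt{(2\beta)^{|\alpha|}/\alpha!}\;x^\alpha w(x),\qquad w(x)=e^{-\beta\|x\|^2},\quad\alpha\in\mathbb N^d.\tag{4}$$

### 2.2 Discrepancy

The two quantities in (1) are

$$\operatorname{disc}(\widehat P,\widehat Q)=\sup_{g,g'\in H}|\mathcal L_{\widehat P}(g,g')-\mathcal L_{\widehat Q}(g,g')|,$$

$$\eta_H(f_P,f_Q)=\inf_{g\in H}\Big\{\max_{\operatorname{supp}\widehat P}|f_P-g|+\max_{\operatorname{supp}\widehat Q}|f_Q-g|\Big\}.$$

For a homogeneous loss we use the normalized discrepancy

$$D=\frac{\operatorname{disc}(\widehat P,\widehat Q)}{(2\Lambda)^q}=\sup_{\|g\|_K\le1}\Big|\int\ell(g)\,d(\widehat P-\widehat Q)\Big|,$$

which does not depend on $\Lambda$.

## 3 Theoretical Analysis

Throughout, $k\ge2$ is an integer, and we set

$$\sigma=q+\frac{d+1}2,\qquad \kappa=q+\frac{d-1}k,\qquad \theta_a=\min\Big\{\frac k\sigma,\frac a\kappa\Big\}.$$

The letters $c,C$ denote positive constants that may change from line to line. They may depend on $K,\ell,d,k$ and on fixed exponents and auxiliary functions, but never on the samples or labels. The notation $X\asymp Y$ means $cY\le X\le CY$.

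### 3.1 Discrepancy with singular losses

Our first result shows that, for a singular loss, control of the losses of polynomials extends to the losses of all smooth functions.

**Theorem 1** *Let $\ell$ be singular of order $q$. Let $\nu$ be a signed measure on $\mathcal X$ of total variation at most one, such that $|\int\ell(p)\,d\nu|\le D\|p\|^q$ for all polynomials $p$ of degree less than $k$. Let $\Psi\colon\mathbb R\to\mathbb R$ be positively homogeneous of degree $a\in(0,q]$, and let $0<\theta<\theta_a$. Then, for all $F,U\in C^k(\mathcal X)$,*

$$\Big|\int\Psi(F)\,U\,d\nu\Big|\le C\,D^\theta\,\|F\|_{C^k}^a\|U\|_{C^k}.$$

The proof is in Appendix A. No condition is imposed on the zero set of $F$, and $\nu$ may be discrete.

### 3.2 Guarantees for kernel-based regularization

For $B>0$, define

$$\eta_B=\inf\Big\{\mathbb E_{\widehat P}|f_P-f|+\mathbb E_{\widehat Q}|f_Q-f|\ :\ f\colon\mathcal X\to\mathcal Y,\ \|f\|_{C^k}\le B\Big\}.$$

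If $B$ bounds the $C^k$ norms of the hypotheses, then $\eta_B\le\eta_H$. If $f_P=f_Q$ has $C^k$ norm at most $B$, then $\eta_B=0$, however far that function is from $H$.

**Theorem 2 (Pointwise bound for smooth labels)** *Let $K$ be $k$-regular and let $\ell$ be singular of order $q$. Then, for all $B>0$, $0<\theta<\theta_q$ and $(x,y)\in\mathcal X\times\mathcal Y$,*

$$|L(h'(x),y)-L(h(x),y)|\le\mu r\sqrt{\frac{C(\Lambda+B)^qD^\theta+\mu\eta_B}{\lambda}}.\tag{5}$$

*If $q>1$, then, for all $0<\theta<\theta_{q-1}$, we also have*

$$|L(h'(x),y)-L(h(x),y)|\le\mu r\Big(\frac{C(\Lambda+B)^{q-1}D^\theta}{\lambda}+\sqrt{\frac{\mu\eta_B}\lambda}\Big).\tag{6}$$

**Proof.** The first step is the stability argument of [5, 7]. Let $u=h'-h$. Adding the strong convexity inequalities for the two objectives at their minimizers gives

$$2\lambda\|u\|_K^2\le\mathcal L_{\widehat P}(h,f_P)-\mathcal L_{\widehat P}(h',f_P)-\mathcal L_{\widehat Q}(h,f_Q)+\mathcal L_{\widehat Q}(h',f_Q).$$

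Fix $f$ as in the definition of $\eta_B$, and let $\eta=\mathbb E_{\widehat P}|f_P-f|+\mathbb E_{\widehat Q}|f_Q-f|$. Replacing the labels by $f$ in the four terms yields

$$2\lambda\|u\|_K^2\le\int[\ell(h-f)-\ell(h'-f)]\,d(\widehat P-\widehat Q)+2\mu\eta.\tag{7}$$

Since $w^q\ell(p)=\ell(wp)$ and $\|wp\|_K\le C\|p\|$, the measure $\nu=c\,w^q(\widehat P-\widehat Q)$ satisfies the hypothesis of Theorem 1 for a small constant $c$. Also $1/w\in C^k$. Hence the functions $F_t=(h+tu-f)/w$, for $t\in[0,1]$, have $C^k$ norm at most $C(\Lambda+B)$.

The integral in (7) equals $c^{-1}\int[\ell(F_0)-\ell(F_1)]\,d\nu$. By Theorem 1 with $\Psi=\ell$ and $U=1$, it is at most $C(\Lambda+B)^qD^\theta$. Taking the infimum over $f$ and using (3) proves (5).

If $q>1$, the same integral equals

$$-c^{-1}\int_0^1\!\!\int\ell'(F_t)\,\frac uw\,d\nu\,dt.\tag{8}$$

By Theorem 1 with $\Psi=\ell'$, this is at most $C(\Lambda+B)^{q-1}D^\theta\|u\|_K$. Solving the quadratic inequality (7) for $\|u\|_K$ proves (6). ∎

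For the Gaussian kernel and any common labeling function in $C^\infty$, we may take $k$ arbitrarily large. The bound is then $O(D^{1/2-\epsilon})$ for every $\epsilon>0$, in every dimension. Up to $\epsilon$, this is the rate that (1) provides when the labeling function belongs to $H$. For $q>2$, (6) gives the faster rate $O(D^{1-1/q-\epsilon})$. Bound (1) remains valid alongside Theorem 2, and can be preferable when $\eta_H$ is already very small.

These rates cannot be obtained by enlarging $H$ in (1). For a polynomial kernel, $\eta_H$ need not tend to zero as $\Lambda$ grows. For the Gaussian kernel and $C^k$ labels, $\eta_H$ can be as large as $c(\log\Lambda)^{-k}$, while the discrepancy grows like $\Lambda^q$ (see [19] and the end of Appendix C).

We give two extensions. The first holds for arbitrary input spaces, and its exponent does not depend on their dimension.

**Corollary 1 (Arbitrary kernels)** *Let $K$ be a bounded kernel on any set, with $1\in\mathbb H$, and let $\ell$ be singular of order $q$. Suppose that $f_P=f_Q=\phi(g_1,\dots,g_m)$, where $\|g_i\|_K\le1/r$ and $\|\phi\|_{C^2([-1,1]^m)}\le B$. Then (5) holds with $\eta_B$ replaced by zero, and $C$ depending also on $m$, for all*

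$$0<\theta<\min\Big\{\frac4{2q+m+2},\frac{2q}{2q+m}\Big\}.$$

**Proof.** Let $\nu$ be a small constant multiple of the image of $\widehat P-\widehat Q$ under $(h/(\Lambda r),g_1,\dots,g_m)$. Composing an affine function $p$ with this map gives an element of $\mathbb H$ of norm at most $C\|p\|$. Theorem 1 therefore applies with $k=2$, $d=m+1$ and $F(y)=\Lambda ry_0-\phi(y_1,\dots,y_m)$. Repeat with $h'$ and use (7). ∎

**Corollary 2 (Support vector regression)** *Let $\ell(t)=(|t|-t_0)_+$ with $t_0>0$. Let $K$ be $k$-regular, with $1\in\mathbb H$ and $t_0\|1\|_K\le\Lambda$. Then (5) holds with $q=1$ and $D=\operatorname{disc}(\widehat P,\widehat Q)/\min(\Lambda,t_0/r)$.*

**Proof.** If $\|g\|_K\le\min(\Lambda,t_0/r)$, then $\ell(t_0+g)=g_+$ and $\|t_0+g\|_K\le2\Lambda$. Thus $D$ bounds the normalized discrepancy of the singular loss $t_+$. In (7), write $\ell(t)=(t-t_0)_++(-t-t_0)_+$ and apply Theorem 1 to each term, noting that $t_0\le\Lambda r$. ∎

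### 3.3 Analysis of the exponent

From now on, $K$ is a Gaussian kernel, $\ell(t)=|t|^q$, and $\lambda$ is fixed. Constants in the rates below may depend on $\lambda$. We consider $f_P=f_Q=f$ with $\|f\|_{C^k}\le1$. Comparison with the zero function shows that we may take $\Lambda=\lambda^{-1/2}$ and $M=\max(1,\Lambda)$.

Let $\Omega(\delta)$ be the supremum of $|L(h'(x),y)-L(h(x),y)|$ over all such $f$, all $(x,y)$, and all empirical distributions with $D\le\delta$. This is the best possible pointwise guarantee in terms of the discrepancy.

**Theorem 3 (Optimal exponent)** *Let $d\ge1$ and $k\ge3$, and suppose that $q\ge1$ is not an even integer. Then $\Omega(\delta)=\delta^{\gamma+o(1)}$ as $\delta\to0$, with $\gamma$ given by (2).*

The proof is in Appendix B. The two terms of $\gamma$ come from different examples. In the first, the distributions differ by oscillations spread over the cube. In the second, they differ only near the surface on which $h$ crosses $f$.

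### 3.4 Kernel ridge regression and even exponents

The singularity assumption in Theorem 2 cannot be dropped.

**Theorem 4 (Even exponents)** *Let $q$ be an even integer. Then, for all sufficiently small $\delta$,*

$$\Omega(\delta)\asymp\Big(\frac{\log\log(1/\delta)}{\log(1/\delta)}\Big)^k.$$

The proof is in Appendix C. Thus, with the Gaussian kernel, the approximation term can also be removed for kernel ridge regression, but no power of the discrepancy can take its place. Yu and Szepesvári [22] gave related logarithmic upper bounds for kernel mean matching.

## 4 Conclusion

For singular losses and smooth labels, the discrepancy alone controls the pointwise cost of adaptation at a polynomial rate, even when the model is misspecified. This justifies discrepancy minimization without assuming that some hypothesis fits the labels. For the Gaussian kernel the exponent is optimal, and for even $q$ only a logarithmic rate is possible. We have not optimized the dependence of the constants on $d$ and $k$. We also leave open the exact order of the factor $\delta^{o(1)}$ and the optimal exponent for $k\le2$.

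## Appendix

## A Proof of Theorem 1

We decompose $\Psi(F)$ according to the size $\tau$ of $|F|$. On cubes of side about $\tau^{1/k}$, we express each piece as a function of a Taylor polynomial of $F$ and of the coordinates. Lemma 1 bounds the contribution of one cube, and Lemma 2 sums these bounds. We write $W^s$ for the $L_2$ Sobolev space of order $s$.

**Lemma 1** *Let $\nu$ be as in Theorem 1, and let $s>\sigma$ and $S\ge1$. Let $\Theta(t,z)$ be a smooth function on $\mathbb R\times\mathbb R^d$, supported in a fixed cube. If $\mathbf p=(p_0,\dots,p_d)$ consists of polynomials of degree less than $k$ with $\|p_i\|\le S$, then*

$$\Big|\int\Theta(\mathbf p)\,d\nu\Big|\le CDS^q\big(\|\Theta\|_{W^s}+\|\partial_t\Theta\|_{W^s}\big).$$

**Proof.** The Fourier transform of the tempered distribution $\ell$ is homogeneous of degree $-q-1$. It therefore equals $b_\pm|\omega|^{-q-1}$ on $\pm\omega>0$, and $b_-=\overline{b_+}$ since $\ell$ is real. These constants are nonzero, for otherwise $\widehat\ell$ would be supported at the origin and $\ell$ would be a polynomial.

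Fourier inversion in polar coordinates gives

$$\Theta(y)=c\int_{\mathbb S^d}\varphi_v(v\cdot y)\,dv,\qquad\widehat\varphi_v(\omega)=|\omega|^d\,\widehat\Theta(\omega v).$$

Define $m_v$ by $\widehat m_v(\omega)=b_\pm^{-1}|\omega|^{d+q+1}\widehat\Theta(\omega v)$ for $\pm\omega>0$. The integer $j=\lceil q\rceil+1$ satisfies $q+\frac12<j<d+q+1$. Hence $G(v)=\|\widehat m_v\|_{W^j}$ is finite. By the Cauchy–Schwarz inequality and Plancherel's theorem,

$$\int(1+|t|)^q|m_v(t)|\,dt\le CG(v).\tag{A.1}$$

We claim that $\varphi_v=m_v*\ell$. Multiply $\widehat\varphi_v$ and $\widehat m_v$ by $1-\chi(\omega/\epsilon)$, where $\chi$ is a smooth cutoff equal to one near zero. The resulting Schwartz functions satisfy the identity by the convolution theorem. The part removed from $\widehat m_v$ has derivatives of order at most $j$ of size $O(\epsilon^{d+q+1-j})$, so it tends to zero in $W^j$. Applying (A.1) to that part lets us pass to the limit, which proves the claim.

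Since $\|v\cdot\mathbf p-t\|\le CS(1+|t|)$, the hypothesis on $\nu$ now gives

$$\Big|\int\Theta(\mathbf p)\,d\nu\Big|\le CDS^q\int_{\mathbb S^d}G(v)\,dv.$$

By the product rule,

$$G(v)^2\le C\sum_{|\alpha|\le j}\int(1+|\omega|)^{2(d+q+1)}|(\partial^\alpha\widehat\Theta)(\omega v)|^2d\omega.$$

Choose $\epsilon\in(0,\frac12)$ with $\sigma+\epsilon\le s$, and let $v_0$ be the coordinate of $v$ corresponding to $t$. Since $|v_0|^{2\epsilon-1}$ is integrable on the sphere, $(\int G)^2\le C\int|v_0|^{1-2\epsilon}G^2$.

In the last integral, the range $|\omega|\le1$ contributes at most $C\|\Theta\|_{L_2}^2$, because the support of $\Theta$ is bounded. With $\xi=\omega v$, the range $|\omega|>1$ contributes at most

$$C\sum_{|\alpha|\le j}\int|\xi_0|^{1-2\epsilon}|\xi|^{2\sigma+2\epsilon}|\partial^\alpha\widehat\Theta(\xi)|^2d\xi.$$

Now $|\xi_0|^{1-2\epsilon}\le1+\xi_0^2$, and $\partial^\alpha\widehat\Theta$ is the transform of a monomial times $\Theta$. Multiplication by a monomial is bounded on the functions of $W^s$ supported in a fixed cube. The sum is therefore at most $C(\|\Theta\|_{W^s}+\|\partial_t\Theta\|_{W^s})^2$. ∎

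**Lemma 2** *Let $\|F\|_{C^k(\mathbb R^d)}\le1$ and $J=\max_{1\le|\alpha|<k}|\partial^\alpha F|$. Let $0<\rho\le1$ and $\tau=\rho^k$. Suppose that the points $x_j\in\mathcal X$ satisfy $|F(x_j)|\le\tau$, and that no point lies in more than $5^d$ of the balls $B_j$ with center $x_j$ and radius $\rho$. Then*

$$\sum_j\big(J(x_j)+\rho\big)\le C\rho^{1-d}\log(2/\tau).$$

**Proof.** Let $\mathcal B$ be the ball of radius $\sqrt d+1$ about the origin. Let $g$ be the restriction of $F$ to a chord of $\mathcal B$ with unit direction $v$, and put $J_v=\max_{1\le i<k}|g^{(i)}|$.

Suppose that $t_1<\dots<t_N$ are solutions of $g(t)=y$. By Rolle's theorem, each $g^{(i)}$ with $1\le i<k$ vanishes somewhere in $[t_l,t_{l+k-1}]$. Hence $J_v(t_l)\le C(t_{l+k-1}-t_l)$ for $l\le N-k+1$. The remaining terms, at most $k-1$ in number, are bounded. Thus $\sum_{g(t)=y}J_v(t)\le C$ for every $y$, and the one-dimensional area formula gives

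$$\int\frac{J_v\,|g'|}{|g|+\tau}\,dt\le C\int_{-1}^1\frac{dy}{|y|+\tau}\le C\log(2/\tau).$$

For homogeneous polynomials $p_1,p_2$ of bounded degree, the average of $|p_1p_2|$ over the unit sphere is at least $c\|p_1\|\|p_2\|$, by compactness. So, at every point, the average over $v$ of $J_v|\partial_vF|$ is at least $cJ|\nabla F|$. Integrating over parallel chords and then over $v$ gives

$$\int_{\mathcal B}\frac{J\,|\nabla F|}{|F|+\tau}\,dx\le C\log(2/\tau).\tag{A.2}$$

There are $O(\rho^{-d})$ points $x_j$. It therefore suffices to sum $J(x_j)$ over those with $J(x_j)\ge C_1\rho$, for a large constant $C_1$. For such a point,

$$V:=\max_{1\le|\alpha|<k}\rho^{|\alpha|}|\partial^\alpha F(x_j)|\ge C_1\tau.$$

Let $p$ be the Taylor polynomial of $F$ at $x_j$ of degree $k-1$. On $B_j$ we have $|F-p|+\rho|\nabla F-\nabla p|\le C\tau$. Rescaling $B_j$ to the unit ball and using the equivalence of norms on polynomials shows that the average of $\rho|\nabla p|$ over $B_j$ is at least $cV$. For $C_1$ large, the average of $\rho|\nabla F|$ is then at least $cV/2$.

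On $B_j$ we also have $|F|+\tau\le CV$ and, since $J$ is Lipschitz, $J\ge J(x_j)/2$. So $B_j$ contributes at least $cJ(x_j)\rho^{d-1}$ to (A.2). Summing over $j$ proves the lemma. ∎

**Proof of Theorem 1.** We may assume $D>0$, since the case $D=0$ follows by taking a limit. A $C^k$ function on the cube extends to $\mathbb R^d$ with its norm increased by at most a constant factor [11]. By homogeneity, we may thus assume $\|F\|_{C^k(\mathbb R^d)}\le\frac14$ and $\|U\|_{C^k(\mathbb R^d)}\le1$.

Take a smooth $\chi$ supported in $\{\frac14\le|t|\le1\}$ with $\sum_{i\in\mathbb Z}\chi(2^it)=1$ for $t\neq0$. Then $\phi=\chi\Psi$ is smooth, and

$$\int\Psi(F)U\,d\nu=\sum_{\tau=1,\frac12,\frac14,\dots}\tau^aI_\tau,\qquad I_\tau=\int\phi(F/\tau)\,U\,d\nu.$$

Fix $\tau$ and let $\rho=\tau^{1/k}$. Take a smooth $\psi$ supported in $[-1,1]^d$ with $\sum_{j\in\mathbb Z^d}\psi(z-j)=1$. Keep the indices $j$ for which the cube $\rho(j+[-1,1]^d)$ contains a point $x_j\in\mathcal X$ with $|F(x_j)|\le\tau$. Let $p_j$ be the Taylor polynomial of $F$ at $x_j$ of degree $k-1$, and define

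$$R_j(z)=\frac{(F-p_j)(\rho(z+j))}\tau,\qquad\Theta_j(t,z)=\phi(t+R_j(z))\,\psi(z)\,U(\rho(z+j)).$$

With $\mathbf p_j(x)=(p_j(x)/\tau,\ x/\rho-j)$, we have $\phi(F/\tau)U=\sum_j\Theta_j(\mathbf p_j)$ on $\mathcal X$.

Since $k\ge2$, we have $1/\rho\le\rho/\tau$. The components of $\mathbf p_j$ thus have norm at most $S_j=C(J(x_j)+\rho)/\tau$, where $S_j\ge1$. As $q\ge1$ and $J+\rho\le2$, Lemma 2 gives

$$\sum_jS_j^q\le C\tau^{-\kappa}\log(2/\tau).\tag{A.3}$$

By Taylor's theorem, the $R_j$ are uniformly bounded in $C^k([-1,1]^d)$. So the $\Theta_j$ are supported in a fixed cube, and $|\partial_t^i\partial_z^\alpha\Theta_j|\le C_i$ for all $i$ and all $|\alpha|\le k$.

For $T\ge1$, let $\Theta_j^T$ be the convolution of $\Theta_j$ in $z$ with $T^d\varphi(Tz)$. Here $\varphi$ is smooth and supported in $[-1,1]^d$, with integral one and vanishing moments of orders $1,\dots,k-1$. Then, for $s\ge k$,

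$$\|\Theta_j-\Theta_j^T\|_\infty\le CT^{-k},\qquad\|\Theta_j^T\|_{W^s}+\|\partial_t\Theta_j^T\|_{W^s}\le CT^{s-k}.$$

The first bound follows from Taylor's theorem. The second follows for integer $s$ by placing the excess $z$-derivatives on $\varphi$, and for real $s$ by interpolation.

Take $s=k/\theta$, which exceeds both $\sigma$ and $k$. At each $x$, at most $5^d$ of the functions $(\Theta_j-\Theta_j^T)(\mathbf p_j)$ are nonzero. Lemma 1 and (A.3) therefore give

$$|I_\tau|\le CT^{-k}(1+T^sE),\qquad E=D\tau^{-\kappa}\log(2/\tau).$$

If $E\le1$, the choice $T=E^{-1/s}$ gives $|I_\tau|\le CE^\theta$. If $E>1$, this bound holds because $|I_\tau|\le C$. Consequently,

$$\sum_\tau\tau^a|I_\tau|\le CD^\theta\sum_\tau\tau^{a-\kappa\theta}\log^\theta(2/\tau)\le CD^\theta,$$

since $\kappa\theta<a$. ∎

## B Proof of Theorem 3

Note that $\gamma=\min\{k/\sigma,\max(q/2,q-1)/\kappa\}$. For $q>2$, the upper bound is (6). For $q<2$ and $k\ge3$,

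$$k\kappa=qk+d-1\ge q(q+1)+q(d-1)/2=q\sigma.$$

Hence $\theta_q=q/\kappa=2\gamma$, and the upper bound is (5). It remains to prove the lower bound.

### B.1 Tools

Write $x=(z,t)$ with $z\in\mathbb R^n$ and $n=d-1$. Fix a small $\epsilon>0$ and two smooth cutoffs with values in $[0,1]$:

- $\zeta$ on $\mathbb R$ is even, equals one on $[-\frac34,\frac34]$, and has compact support in $(-1,1)$;
- $\psi$ on $\mathbb R^n$ equals one on $[-1,1]^n$ and has compact support in $(-2,2)^n$.

We set $\ell'(0)=0$ and $D(\nu)=\sup_{\|g\|_K\le1}|\int|g|^qd\nu|$. We use three standard facts.

- Bounded subsets of $C^m(\mathcal X)$ have $\delta$-nets in the supremum norm of log-cardinality $O(\delta^{-d/m})$ [12].
- For $m>k$, we have $\|u\|_{C^k}\le C\|u\|_\infty^{1-k/m}\|u\|_{C^m}^{k/m}$ [16].
- For independent uniform signs $\xi_j$ and integers $p\ge1$, Khintchine's inequality gives $\mathbb E(\sum\xi_ja_j)^{2p}\le(2p\sum a_j^2)^p$.

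The first lemma lets us prescribe the residual $h-f$.

**Lemma 3** *Let $\nu$ be a signed measure on $\mathcal X$ with total mass zero and total variation at most one. Complete $\nu^+$ and $\nu^-$ to probability measures $P$ and $Q$ by adding mass at the origin. Suppose that $\|F\|_{C^k}\le\frac12$ and $\int|\ell'(F)|\,dQ\le c_0$, for a sufficiently small constant $c_0$. Let $G(g)=\int\ell'(F)g\,d\nu$, and let $u$ minimize over $\mathbb H$*

$$\Phi(g)=\lambda\|g\|_K^2+G(g)+\int[\ell(F+g)-\ell(F)-\ell'(F)g]\,dP.\tag{B.1}$$

*Then $\|u\|_K\le2\Lambda$, and $\Omega(\delta)\ge\|u\|_\infty$ for all $\delta>D(\nu)$. If $q\ge2$, then also $\|u\|_\infty\ge c|G(w)|$.*

**Proof.** Set $h=-\frac1{2\lambda}\int\ell'(F(x))K(x,\cdot)\,dQ(x)$ and $f=h-F$. For $c_0$ small, $\|f\|_{C^k}\le1$. By construction, zero is a subgradient at $h$ of the objective for $(Q,f)$, so $h$ is its minimizer. Since $2\lambda\langle h,g\rangle_K=-\int\ell'(F)g\,dQ$, the increment of the objective for $(P,f)$ from $h$ to $h+g$ is $\Phi(g)$. Thus $u=h'-h$.

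Approximate $P$ and $Q$ weakly by empirical distributions. Balls of $\mathbb H$ are uniformly bounded and equicontinuous. Hence the discrepancies converge to $D(\nu)$, and the objectives converge uniformly on $H$. By strong convexity, the minimizers converge in $\mathbb H$.

At any $x$, let $y$ be the endpoint of $\mathcal Y$ farther from $(h(x)+h'(x))/2$. The difference of losses at $(x,y)$ is at least $M^{q-1}|u(x)|\ge|u(x)|$. This proves the bound on $\Omega$.

For $q\ge2$, differentiating $\Phi$ at $u$ in the direction $w=K(0,\cdot)$ gives

$$2\lambda u(0)+G(w)+\int[\ell'(F+u)-\ell'(F)]\,w\,dP=0.$$

As $\ell'$ is locally Lipschitz, $|G(w)|\le C\|u\|_\infty$. ∎

**Lemma 4** *Let $\|g\|_K\le1$ and $U(z,t)=\zeta(t)|g(z,t)|^q$. The Fourier transform of $U$ in $t$ satisfies $|\widehat U(z,\omega)|\le C|\omega|^{-q-1+\epsilon}$.*

**Proof.** We may assume that $|\omega|$ is large. Fix $z$ and an integer $m>q+1$. Let $\Delta$ be the difference operator in $t$ with step $\delta=\pi/|\omega|$, so that $2^m|\widehat U(z,\omega)|\le\|\Delta^mU\|_{L_1}$.

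Cover $[-1,1]$ by $O(\delta^{-\epsilon})$ intervals of length $\delta^\epsilon$. On the $m\delta$-neighborhood of each, replace $g(z,\cdot)$ by its Taylor polynomial $p$ of degree $\lceil(q+1)/\epsilon\rceil$. This changes $U$ by $O(\delta^{q+1})$, and $\|p\|\le C$. It suffices to show that $\|\Delta^m(\zeta|p|^q)\|_{L_1}\le C\delta^{q+1}$ for $p\neq0$.

Let $\varrho(t)$ be the minimum of one and the distance from $t$ to the complex roots $t_i$ of $p$. Then $|p|\le C\varrho$ on $[-2,2]$. Since $p'/p=\sum_i(t-t_i)^{-1}$, repeated differentiation gives $|(\zeta|p|^q)^{(m)}|\le C\varrho^{q-m}$. Using the first bound where $\varrho\le2m\delta$, and the second elsewhere, we obtain

$$|\Delta^m(\zeta|p|^q)|\le C\delta^m(\delta+\varrho)^{q-m}.$$

The number of roots is bounded and $m>q+1$, so the integral over $[-2,2]$ is $O(\delta^{q+1})$. ∎

**Lemma 5** *Fix $A>0$ and let $0<\rho<1$. Let $\nu$ be a random signed measure of total variation at most one. Suppose that $(\mathbb E|\int|g|^qd\nu|^{2p})^{1/(2p)}\le Cp\rho^A$ for all integers $p\ge1$ and all $\|g\|_K\le1$. Then some realization satisfies $D(\nu)\le C\rho^{A-\epsilon}$.*

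**Proof.** The unit ball of $\mathbb H$ is bounded in every $C^m$. It therefore contains a $\rho^A$-net $\mathcal N$ with $\log|\mathcal N|\le C\rho^{-\epsilon}$. For $p=1+\lceil\log|\mathcal N|\rceil$,

$$\mathbb E\max_{g\in\mathcal N}\Big|\int|g|^qd\nu\Big|\le|\mathcal N|^{1/(2p)}Cp\rho^A\le C\rho^{A-\epsilon}.$$

Passing from the net to the ball adds $O(\rho^A)$. ∎

### B.2 The exponent $k/\sigma$

This exponent matters only for $q>2$. For small $\rho$, let $z_1,\dots,z_N$ be the points of $4\rho\mathbb Z^n\cap[-1,1]^n$, so that $N\asymp\rho^{-n}$. With independent signs $\xi_j$, define

$$\int g\,d\nu=\frac1{2N}\sum_j\xi_j\int g(z_j,t)\,\zeta(t)\sin(t/\rho)\,dt,$$

$$F(z,t)=c\Big(1+\rho^k\sin(t/\rho)\sum_j\xi_j\psi\big(\tfrac{z-z_j}\rho\big)\Big).$$

By Lemma 4 and Khintchine's inequality, Lemma 5 applies with $A=q+1+n/2-\epsilon=\sigma-\epsilon$. So $D(\nu)\le C\rho^{\sigma-2\epsilon}$ for some choice of signs.

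For $c$ small, Lemma 3 applies. By parity in $t$, we have $\int w\,d\nu=0$. Expanding $\ell'$ about $c$ then gives

$$G(w)=\frac{c\,\ell''(c)\rho^k}{2N}\sum_j\int w(z_j,t)\zeta(t)\sin^2(t/\rho)\,dt+O(\rho^{2k})\asymp\rho^k.$$

Thus $\Omega(C\rho^{\sigma-2\epsilon})\ge c\rho^k$ for all small $\rho$. Since $\epsilon$ is arbitrary, $\Omega(\delta)\ge\delta^{k/\sigma+o(1)}$.

### B.3 The exponent $\max(q/2,q-1)/\kappa$

Assume first that $d\ge2$. We place $\nu$ near a random $C^k$ surface made of many small flat pieces, arranged so that the zero set of a hypothesis can follow only a few of them. For small $\rho$, set

$$\tau=\rho^k,\qquad a=\min(1,\tau^{1-q/2}),\qquad s=a\tau^{q-1}=\tau^{\max(q/2,q-1)}.$$

Note that $a^2\tau^{q-2}\le1$, or equivalently $as\le\tau$.

**The surface.** Let $\rho_0=a^{1/k}/(8(k+1))$, so that $\rho/\rho_0\le C\rho^{1/2}$. Fix an integer $I\ge n/\epsilon$, and put $b=(\rho_0/\rho)^{1/I}$ and $\rho_i=\rho_0b^{-i}$. Then $\rho_I=\rho$, $b^n\le\rho^{-\epsilon}$, and $b\to\infty$ as $\rho\to0$.

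A cell $v$ of level $i$ is a cube $z_v+[-\rho_i,\rho_i]^n$. Its *double* is the concentric cube of twice the side. We choose cells as follows, so that the doubles at each level have disjoint interiors.

- At level zero, place $\asymp\rho_0^{-n}$ cells in $[\frac12,1]^n$, grouped in rows of $k+1$ consecutive translates by $4\rho_0$ along the first axis. Let $l(v)\in\{0,\dots,k\}$ be the position of $v$ in its row.
- In each cell of level $i<I$, place $\lfloor b/2\rfloor^n$ cells of level $i+1$ together with their doubles, using the same arrangement in every cell.

The cells of level $I$ are called *leaves*, and they inherit $l$ from their ancestor of level zero. There are $N\asymp\rho^{-n}$ leaves, and a cell of level $i$ contains at most $(\rho_i/\rho)^n$ of them.

For $v$ of level $i$, let $\psi_v(z)=\psi((z-z_v)/\rho_i)$. For each cell of positive level, draw $(\alpha_v,\alpha_v')$ independently and uniformly from $[-1,1]\times[-1,1]^n$. Define

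$$\varphi(z)=\frac a2\sum_{v\text{ of level }0}(-1)^{l(v)}\psi_v(z)+\sum_{i=1}^I\ \sum_{v\text{ of level }i}\rho_i^k\,\psi_v(z)\Big(\alpha_v+\alpha_v'\cdot\frac{z-z_v}{\rho_i}\Big).$$

The supports at each level are disjoint, so $\|\varphi\|_{C^k}\le C$. We also have $\tau\le\rho_1^k=o(a)$. On leaf $j$, the function $\varphi$ is affine and equals $(-1)^{l(j)}a/2+o(a)$.

**The measure.** Fix an even integer $m>q+d$. Let $\chi$ be the signed measure with weight $(-1)^i\binom mi$ at $i-m/2$, for $0\le i\le m$. It is even, has mass zero, and satisfies $|\widehat\chi(\omega)|\le C\min(1,|\omega|)^m$. Write $\operatorname{avg}_j$ for the average over $z$ in leaf $j$. With further independent signs $\xi_j$ and a small constant $c$, set

$$\int g\,d\nu_j=\operatorname{avg}_j\int g(z,\varphi(z)+\tau t)\,d\chi(t),\qquad\nu=\sum_j\xi_j\pi_j\nu_j,\qquad\pi_j=\frac cN(-1)^{l(j)}\binom k{l(j)}.$$

**The discrepancy.** Fix $g$ with $\|g\|_K\le1$, let $U$ be as in Lemma 4, and put $Y_j=\int|g|^qd\nu_j=\int U\,d\nu_j$. If $\varphi(z)=t_0+t'\cdot(z-z_j)$ on leaf $j$, Fourier inversion gives

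$$Y_j=\frac1{2\pi}\int e^{\mathrm i\omega t_0}\,\widehat\chi(\tau\omega)\Big[2^{-n}\int_{[-1,1]^n}\widehat U(z_j+\rho y,\omega)\,e^{\mathrm i\omega\rho t'\cdot y}\,dy\Big]d\omega.$$

Regard this as a function of $(t_0,t')\in\mathbb R^{1+n}$. By Lemma 4,

$$|Y_j|\le C\tau^{q-\epsilon}.\tag{B.2}$$

By Plancherel's theorem, first in $t_0$ and then in $t'$,

$$\iint Y_j^2\,dt_0\,dt'\le C\int|\widehat\chi(\tau\omega)|^2|\rho\omega|^{-n}|\omega|^{-2q-2+2\epsilon}d\omega\le C\tau^{2q-2\epsilon}\rho^{k+(k-1)n}.$$

Let $X_j=\tau^{2\epsilon-2q}Y_j^2$, so that $0\le X_j\le C$. For $1\le i\le I$, condition on all coefficients except those of the level-$i$ cell containing leaf $j$. Then $(t_0,t')$ is an affine image of that cell's coefficients, with determinant $\rho_i^{k+(k-1)n}$. Since $k\ge3$, the conditional expectation of $X_j$ is at most

$$C(\rho/\rho_i)^{k+(k-1)n}\le C(\rho/\rho_i)^{2n}.\tag{B.3}$$

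To bound the moments of $\sum_jX_j$, fix leaves $j_1,\dots,j_{p-1}$ and reveal the coefficients of all cells containing them. This determines $X_{j_1},\dots,X_{j_{p-1}}$. For any other leaf, let $i\ge1$ be the first level at which the cell containing it has not been revealed. By (B.3), the contributions to the conditional expectation of $\sum_jX_j$ are as follows.

- The leaves with $i=1$ contribute at most $CN(\rho b/\rho_0)^{2n}\le Cb^{2n}$.
- For each $i\ge2$, there are at most $p(\rho_{i-1}/\rho)^n$ leaves, and they contribute at most $Cpb^n$.
- The fixed leaves contribute at most $Cp$.

The total is at most $Cpb^{2n}$. Multiplying by $X_{j_1}\cdots X_{j_{p-1}}$, taking expectations and summing over the fixed leaves, we obtain by induction $\mathbb E(\sum_jX_j)^p\le(Cpb^{2n})^p$. Khintchine's inequality now gives

$$\Big(\mathbb E\Big|\int|g|^qd\nu\Big|^{2p}\Big)^{1/(2p)}\le Cp\,b^n\tau^{q-\epsilon}/N\le Cp\,\tau^{q-\epsilon}\rho^{n-\epsilon}.$$

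By Lemma 5, we can fix a realization with

$$D(\nu)\le C\tau^{\kappa-3\epsilon}.\tag{B.4}$$

**The residual.** The function $\Gamma(y)=\int\ell'(y+t)\,d\chi(t)$ is odd. Its Fourier transform $\mathrm i\omega\,\widehat\ell(\omega)\widehat\chi(\omega)$ does not vanish on $(0,2\pi)$, by the first paragraph of the proof of Lemma 1. So there is a non-integer $y_*$ with $\Gamma(y_*)>0$.

Let $\zeta_1$ be a fixed smooth function that vanishes at the origin and equals one for $\|x\|\ge\frac14$. Define

$$F(z,t)=c\,\zeta_1(z,t)\Big(t-\varphi(z)+\tau y_*\sum_{j\text{ leaf}}\xi_j\psi_j(z)\Big).$$

Since $F(0)=0$, Lemma 3 applies when the constants in $F$ and $\pi_j$ are small. At a point $(z,\varphi(z)+\tau t)$ in the support of $\nu_j$, the number $t$ is a bounded integer and $F=c\tau(t+\xi_jy_*)$. Hence $|F|\asymp\tau$ on the support of $\nu$. Using $\xi_j\Gamma(\xi_jy_*)=\Gamma(y_*)$, we obtain

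$$G(g)=(c\tau)^{q-1}\Big[\Gamma(y_*)\sum_j\pi_j\operatorname{avg}_jg(z,\varphi(z))+O(\tau\|g\|_{C^1})\Big].$$

Replacing $g(z,\varphi(z))$ by $g(z,0)$ changes the sum by $O(a\|g\|_{C^1})$. By the arrangement in rows, the resulting sum is a constant multiple of an average of $k$-th differences with step $4\rho_0$. It is therefore $O(a\|g\|_{C^k})$.

For $g_0(z,t)=t\,w(z,t)$, which lies in $\mathbb H$ by (4), every term of the original sum is positive and of order $a/N$. Since $\tau=o(a)$, we conclude that

$$|G(g)|\le Cs\|g\|_{C^k}\ \text{ for all }g\in\mathbb H,\qquad G(g_0)\ge cs.\tag{B.5}$$

**The minimizers.** Let $0<y\le c's$, with $c'$ small. On the support of $\nu$, we have $|yg_0|\le Cc'as\le|F|/2$. There, the integrand of (B.1) at $g=-yg_0$ is at most $C\tau^{q-2}a^2y^2\le Cy^2$. At the origin it is zero, since $g_0(0)=0$. Thus $\Phi(-yg_0)\le-csy+Cy^2$. Taking $y$ to be a small multiple of $s$ gives $\Phi(u)\le-cs^2$.

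By convexity, the integrand of (B.1) is nonnegative. So $\Phi(u)\ge G(u)\ge-Cs\|u\|_{C^k}$, and hence $\|u\|_{C^k}\ge cs$. As $u$ is bounded in $\mathbb H$, its derivatives of every order are bounded, and the interpolation inequality gives $\|u\|_\infty\ge cs^{1+\epsilon}$. By (B.4) and Lemma 3,

$$\Omega(C\tau^{\kappa-3\epsilon})\ge c\,\tau^{(1+\epsilon)\max(q/2,q-1)}$$

for all small $\tau$. Since $\epsilon$ is arbitrary, this is the required bound.

**The case $d=1$.** Use a single leaf, with $\varphi=\frac12$, $\psi_1=1$, $\xi_1=1$ and $\pi_1=c\min(1,\tau^{2-q})$. Bound (B.2) gives $D(\nu)\le C\tau^{\max(2,q)-\epsilon}$. The formula for $G$ gives (B.5) with $s=\tau^{\max(1,q-1)}\le\tau$. For $0<y\le c's$, the integral in (B.1) at $-yg_0$ is at most $C\pi_1\tau^{q-2}y^2\le Cy^2$. The preceding argument again yields $\|u\|_\infty\ge cs^{1+\epsilon}$. The resulting exponent is

$$\frac{\max(1,q-1)}{\max(2,q)}=\frac{\max(q/2,q-1)}{\kappa},$$

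since $\kappa=q$ in this case. This completes the proof of Theorem 3. ∎

## C Proof of Theorem 4

**Upper bound.** Let $\|g\|_K\le1$. Since $\|w\|_K=1$, the polynomial $t\mapsto\int(w+tg)^q\,d(\widehat P-\widehat Q)$ is bounded by $2^q\delta$ on $[-1,1]$. Its linear coefficient is therefore $O(\delta)$. By scaling, for all $g\in\mathbb H$,

$$\Big|\int w^{q-1}g\,d(\widehat P-\widehat Q)\Big|\le C\delta\|g\|_K.$$

Let $p$ be a polynomial of degree at most $N$. Expanding $p$ in products of Chebyshev polynomials shows that the absolute values of its coefficients sum to at most $C^N\|p\|_\infty$. By (4), $\|wp\|_K\le(CN)^{N/2}\|p\|_\infty$.

By Jackson's theorem [21], every $V\in C^k(\mathcal X)$ is uniformly within $CN^{-k}\|V\|_{C^k}$ of a polynomial of degree at most $N$. Hence

$$\Big|\int Vw^q\,d(\widehat P-\widehat Q)\Big|\le C\big(N^{-k}+\delta(CN)^{N/2}\big)\|V\|_{C^k}.$$

Take $N=\lfloor\log(1/\delta)/\log\log(1/\delta)\rfloor$. For small $\delta$, we have $(CN)^{N/2}\le\delta^{-1/2}$, so the right-hand side is at most $CN^{-k}\|V\|_{C^k}$.

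As $\ell'$ is a polynomial, the integrand $V=\ell'(F_t)u/w$ of (8) satisfies $\|V\|_{C^k}\le C\|u\|_K$. Inequality (7) with $\eta=0$ then gives $\|u\|_K\le CN^{-k}$, and (3) gives the upper bound.

**Lower bound.** We use the classical moment-matching measure

$$\int g\,d\nu=\frac1\pi\int_0^\pi g(0,\cos\vartheta)\cos(N\vartheta)\,d\vartheta,$$

which annihilates polynomials of degree less than $N$. Let $\|g\|_K\le1$. By (4) and the Cauchy–Schwarz inequality, $t\mapsto g(0,t)$ extends to an entire function bounded by $e^{2\beta|t|^2}$. Cauchy's estimates on the circle $|t|=\sqrt N$ show that, on $[-1,1]$, both $g(0,t)$ and $g(0,t)^q$ are within $(C/N)^{N/2}$ of their Taylor polynomials of degree $N-1$. Since $q$ is even, $|g|^q=g^q$, and so

$$D(\nu)\le(C/N)^{N/2},\qquad\Big|\int g\,d\nu\Big|\le(C/N)^{N/2}.\tag{C.1}$$

Let $T_N(t)=\cos(N\arccos t)$ and $F(z,t)=c\,(1+N^{-k}\zeta(t)T_N(t))$. On the support of $\zeta$, the $i$-th derivative of $T_N$ is $O(N^i)$. So Lemma 3 applies for $c$ small. Expanding $\ell'$ about $c$ and using (C.1) gives, for large $N$,

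$$G(w)=\ell'(c)\int w\,d\nu+c\,\ell''(c)N^{-k}\int w\,\zeta\,T_N\,d\nu+O(N^{-2k})\asymp N^{-k}.$$

For $N=\lceil3\log(1/\delta)/\log\log(1/\delta)\rceil$ and small $\delta$, (C.1) gives $D(\nu)<\delta$. Lemma 3 then yields $\Omega(\delta)\ge cN^{-k}$. ∎

The same measure justifies the comparison made after Theorem 2. For $f=cN^{-k}\zeta T_N$ and any $g$ with $\|g\|_K\le\Lambda$, the second bound in (C.1) gives $\|f-g\|_\infty\ge c'N^{-k}-\Lambda(C/N)^{N/2}$. For large $\Lambda$ and $N=\lceil\log\Lambda\rceil$, it follows that $\eta_H(f,f)\ge c(\log\Lambda)^{-k}$ on sufficiently dense samples.
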